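# THE SIZE OF THE SOLUTION SETS DETECTED BY HIGHER-ORDER GINCHEV CONDITIONS IN MULTIOBJECTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask at how many points of a finite-dimensional multiobjective problem a higher-order sufficient condition in terms of Ginchev derivatives can hold. Luu's vector condition holds at only countably many points beyond those covered by its first-order case. We then study a Lagrangian form of this condition, for $r$ objectives, an ordering cone with interior points and a polyhedral constraint cone. The points which have a convex linearized cone and are certified by derivatives of order at least $n$ form a set of packing dimension at most $\lfloor (r-1)/n^*\rfloor$, where $n^*$ is the largest odd integer not exceeding $n$. For pointed ordering cones the bound is attained whenever it does not exceed the number of variables. The data need not be continuous or measurable.

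*Mathematics Subject Classification:* 90C46, 90C29, 28A78.

*Keywords:* Strict local Pareto minimum, Ginchev derivative, cone-constraint, packing dimension.

## 1. Introduction

Let $X=\mathbb R^d$ and $C\subset X$. Consider maps $f:X\to Y$ and $g:X\to Z$ into normed spaces ordered by closed convex cones $Q\subset Y$ and $S\subset Z$, and the problem

$$\text{(MP)}\qquad \min f(x)\quad\text{subject to}\quad x\in M=\{x\in C:-g(x)\in S\}.$$

Ginchev [7] defines higher-order directional derivatives for arbitrary functions. Luu–Kien [15] and Luu [14] use them to obtain sufficient conditions for the strict local Pareto minima of order $n$ of Jiménez [12]. These results concern one point at a time, whereas a multiobjective problem usually has a continuum of solutions. We therefore ask: *how large a set of solutions can such a higher-order condition detect?*

For smooth problems which are generic or strongly convex, the structure of Pareto sets is studied in [9], [13], [17], [18], and the expected dimension is $r-1$, where $r=\dim Y$. That theory does not apply here. The existence of Ginchev derivatives at a point gives no regularity nearby, and the derivatives need not be polynomials in the direction. It is also known that they can disagree with the classical derivatives [8], [11]. We know of no earlier estimate for the sets in question, apart from the classical countability of the strict local minima of a scalar function.

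We give two answers. First, for arbitrary data, the cases of order at least two in [14, Theorem 4.1] add only countably many points to the first-order case.

Second, we apply the derivatives to Lagrange functions, allowing both the multiplier and the order to depend on the direction. Each Lagrange function must have its derivatives in all nonzero directions of the linearized cone. The resulting condition includes the classical second-order one for smooth inequality-constrained problems. Suppose that $Y=\mathbb R^r$, $\operatorname{int}Q\ne\emptyset$, and $S\subset\mathbb R^p$ is polyhedral. We prove that the points with a convex linearized cone which are certified by orders at least $n$ form a set of packing dimension at most

$$m(r,n)=\Big\lfloor\frac{r-1}{n^*}\Big\rfloor,\qquad n^*=\begin{cases}n,& n\text{ odd},\\ n-1,& n\text{ even}.\end{cases}$$

For pointed $Q$, the value $\min\{d,m(r,n)\}$ is attained. Thus the smooth bound $r-1$ persists for these points without regularity of the data, and it decreases as the order grows. For instance, certifying an arc of such points by orders at least three requires four objectives, however many variables and constraints there are.

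Section 2 contains the definitions, and Section 3 proves the countability theorem. Section 4 studies homogeneous functions whose translates span a space of small dimension. Section 5 derives the dimension theorem and gives examples concerning its hypotheses.

## 2. Preliminaries

The Ginchev derivatives of a map $\varphi$ from $X$ into a normed space are the limits

$$\varphi^{(0)}(x;v)=\lim_{t\downarrow0,\,u\to v}\varphi(x+tu),\qquad
\varphi^{(k)}(x;v)=\lim_{t\downarrow0,\,u\to v}\frac{k!}{t^k}\Big[\varphi(x+tu)-\sum_{j=0}^{k-1}\frac{t^j}{j!}\varphi^{(j)}(x;v)\Big].$$

For $k\ge1$ we also use the derivative of Studniarski type

$$D^k\varphi(x;v)=\lim_{t\downarrow0,\,u\to v}t^{-k}[\varphi(x+tu)-\varphi(x)].\tag{2.1}$$

It exists exactly when $\varphi^{(0)}(x;v)=\varphi(x)$, $\varphi^{(j)}(x;v)=0$ for $1\le j<k$, and $\varphi^{(k)}(x;v)$ exists. In that case $\varphi^{(k)}(x;v)=k!\,D^k\varphi(x;v)$. Since $u$ varies in (2.1), the map $D^k\varphi(x;\cdot)$ is continuous on its domain. It is also positively homogeneous of degree $k$.

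Let $K_C(x)$ be the contingent cone of $C$ at $x$. Let $M_0$ be the set of $x\in M$ such that $D^1g(x;v)$ exists for all $v\in K_C(x)\setminus\{0\}$. For $x\in M_0$, the *linearized cone* used in [14] is

$$T(x)=\{0\}\cup\big\{v\in K_C(x)\setminus\{0\}:-D^1g(x;v)\in\overline{\operatorname{cone}}(S+g(x))\big\}.$$

It is a closed cone containing $K_M(x)$. Hence, for any open set $O$ containing the unit vectors of $T(x)$,

$$\frac{y-x}{|y-x|}\in O\quad\text{for all }y\in M\setminus\{x\}\text{ sufficiently close to }x.\tag{2.2}$$

A point $x\in M$ is a *strict local Pareto minimum of order* $n$ [12] if, for some $\alpha>0$,

$$\operatorname{dist}(f(y)-f(x),-Q)\ge\alpha|y-x|^n\quad\text{for all }y\in M\text{ near }x.$$

By [14, Theorem 4.1], a point $x\in M_0$ has this property if every $v\in T(x)\setminus\{0\}$ satisfies, for some $k=k(v)\le n$,

$$(A_k)\qquad D^kf(x;v)\text{ exists and does not belong to }-Q.$$

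Now let $Y=\mathbb R^r$ and $Z=\mathbb R^p$, and let $Q^*,S^*$ be the positive dual cones. A *multiplier of order* $k$ at $x\in M_0$ is a pair $(\lambda,\mu)\in Q^*\times S^*$ with $\langle\mu,g(x)\rangle=0$ whose Lagrange function $L=\langle\lambda,f\rangle+\langle\mu,g\rangle$ has a finite derivative $D^kL(x;v)$ for all $v\in T(x)\setminus\{0\}$. We consider the following condition.

**$(L_n)$** For every $v\in T(x)\setminus\{0\}$ there is a multiplier of some order $k\ge n$ with $D^kL(x;v)>0$.

If $(A_n)$ holds on $T(x)\setminus\{0\}$, then $(L_n)$ follows by separation. For $C^2$ data with $C=X$ and $S=\mathbb R^p_+$, every pair $(\lambda,0)$ with $\lambda\in Q^*$ is a multiplier of order one, and every Fritz John multiplier is a multiplier of order two. Thus the classical second-order sufficient condition implies $(L_1)$.

Under $(L_n)$, continuity and compactness give finitely many multipliers, with Lagrange functions $L^i$ and orders $k_i\ge n$, such that

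$$\max_iD^{k_i}L^i(x;v)>0\qquad(v\in T(x)\setminus\{0\}).\tag{2.3}$$

The usual argument shows that $x$ is then a strict local Pareto minimum of order $N$ whenever $N\ge k_i$ for all $i$. Otherwise there are $x_\nu=x+t_\nu v_\nu\in M$ and $b_\nu\in Q$ with $t_\nu\downarrow0$, $v_\nu\to v\in T(x)$, $|v|=1$, and $f(x_\nu)-f(x)+b_\nu=o(t_\nu^N)$. For each chosen multiplier,

$$L^i(x_\nu)-L^i(x)\le\langle\lambda^i,f(x_\nu)-f(x)+b_\nu\rangle=o(t_\nu^N),$$

which contradicts (2.3).

The packing dimension $\dim_PE$ is the infimum of those $s$ for which $E$ is a countable union of bounded sets of upper box dimension at most $s$. It dominates the Hausdorff dimension [16, Chapter 5].

## 3. Higher-order conditions without multipliers

In this section $Y$ and $Z$ are arbitrary normed spaces.

**Theorem 3.1.** *There are at most countably many $x\in M_0$ such that every $v\in T(x)\setminus\{0\}$ satisfies some $(A_{k(v)})$, with $k(v)\ge2$ for at least one $v$.*

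*Proof.* Let $x$ be such a point. Using a direction with $k(v)\ge2$, choose $w\in\mathbb Q^d$ and a positive integer $N$ such that

$$\|f(x+tu)-f(x)\|\le Nt^2\qquad(0<t<1/N,\ |u-w|\le1/N).\tag{3.1}$$

The derivative in $(A_k)$ is nonzero, because $0\in Q$. After increasing $N$, we can therefore cover the unit vectors of $T(x)$ by finitely many rational open balls $U_j$, with integers $k_j\ge1$ and rationals $c_j>0$ such that

$$c_jt^{k_j}\le\|f(x+tu)-f(x)\|\le\tfrac32c_jt^{k_j}\qquad(0<t<1/N,\ u\in U_j).\tag{3.2}$$

By (2.2), we may also assume that $(y-x)/|y-x|\in\bigcup_jU_j$ whenever $y\in M$ and $0<|y-x|<1/N$.

There are countably many possible lists $(w,N,(U_j,k_j,c_j)_j)$. It suffices to show that distinct points $x,x'$ with the same list cannot satisfy

$$\delta:=|x'-x|<\min\Big\{\frac1{2N^2},\ \frac{\min_jc_j}{2N^3}\Big\}.$$

Suppose that they do. Put $u=(x'-x)/\delta$ and choose $j$ with $u\in U_j$. For $t=N\delta$ we have $x+tw=x'+t(w-u/N)$. Applying (3.1) at both points gives

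$$\|f(x')-f(x)\|\le2N^3\delta^2<c_j\delta.$$

By (3.2), this forces $k_j\ge2$. Applying (3.2) at both points now gives

$$4c_j\delta^{k_j}\le\|f(x+2\delta u)-f(x)\|\le\|f(x'+\delta u)-f(x')\|+\|f(x+\delta u)-f(x)\|\le3c_j\delta^{k_j},$$

a contradiction. □

**Remark 3.2.** The other sufficient condition of [14], Theorem 4.2, makes $x$ a strict local minimum on $M$ of one component of $f$. Hence it too holds at only countably many points.

## 4. Translates of homogeneous functions

Fix integers $k_1,\dots,k_q\ge n$ and a nonzero vector $\theta\in\{0,1\}^q$. Let $\ell\ge1$, and let $H_i:\mathbb R^\ell\to\mathbb R$ be continuous and positively homogeneous of degree $k_i$, with

$$\max_iH_i(v)>0\qquad(v\ne0).\tag{4.1}$$

Put $\kappa=\max\{k_i:\theta_i=1\}$. Define $\vartheta_i=\theta_i$ if $k_i=\kappa$, and $\vartheta_i=0$ otherwise. The vector $\vartheta$ is nonnegative and nonzero.

For nonempty $A,A'\subset\mathbb R^\ell$, form the matrix with rows $(i,a)\in\{1,\dots,q\}\times A$, columns $(b,b')\in A'\times A'$, and entries

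$$H_i(b-a)-H_i(b'-a).$$

Append one extra column, whose entry in row $(i,a)$ is $\vartheta_i$. Let $\operatorname{rk}(A,A')$ be the supremum of the orders of the nonzero minors of the enlarged matrix.

This rank is unchanged when both sets are translated by the same vector. It is also unchanged when both are dilated by $t>0$: divide row $(i,ta)$ by $t^{k_i}$ and multiply the extra column by $t^\kappa$.

We first estimate the rank for polynomials.

**Lemma 4.1.** *If every $H_i$ is a polynomial on a subspace $U$ of dimension $m\ge1$, then $\operatorname{rk}(U,U)\ge mn^*+1$.*

*Proof.* Each $P_i=H_i|_U$ is zero or a form of degree $k_i$. The span of all translates of the $P_i$ equals the span of their partial derivatives of all orders, including order zero. This space is graded. Let $\mathcal D_j$ be its part of degree $j$. Without the extra column, the matrix has rank $\sum_{j\ge1}\dim\mathcal D_j$.

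For a form $P$ of degree $k$ and $0\le j\le k$, Euler's identity gives

$$(\partial_v^{\,k-j}P)(v)=\frac{k!}{j!}P(v).\tag{4.2}$$

By (4.1) and (4.2), the forms in $\mathcal D_{n^*}$ have no common zero in $U\setminus\{0\}$. Choose $R_1,\dots,R_N\in\mathcal D_{n^*}$ without such a zero, with $N$ minimal. The map $R=(R_1,\dots,R_N)$ is odd, so $N\ge m$ by the Borsuk–Ulam theorem.

The image of $R$ is a union of lines through the origin. If it omitted a line, projection along that line would give $N-1$ forms without a common nontrivial zero. Hence $R$ is onto $\mathbb R^N$. By Sard's theorem, $R'(u_0)$ has rank $N\ge m$ at some $u_0\in U$, and so is injective.

Given $u\in U\setminus\{0\}$, we can thus choose $P\in\mathcal D_{n^*}$ with $\partial_uP(u_0)\ne0$. For $1\le j\le n^*$, the form $\widetilde P=\partial_{u_0}^{\,n^*-j}P$ lies in $\mathcal D_j$, and (4.2) applied to $\partial_uP$ gives $\partial_u\widetilde P(u_0)\ne0$. The gradients at $u_0$ of the forms in $\mathcal D_j$ therefore span $U$. Consequently,

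$$\dim\mathcal D_j\ge m\qquad(1\le j\le n^*),$$

and $\operatorname{rk}(U,U)\ge mn^*$.

Suppose that equality holds. Then $\mathcal D_j=0$ for $j>n^*$ and $\dim\mathcal D_{n^*}=m$. All nonzero $P_i$ therefore have degree $n^*$. So $\mathbf P=(P_1,\dots,P_q)$ is odd, and $G=\operatorname{span}\mathbf P(U)$ has dimension at most $m$. Moreover, the extra column does not raise the rank. Thus $\sum c_iP_i=0$ implies $\sum c_i\vartheta_i=0$, which means that $\vartheta\in G$.

Apply the Borsuk–Ulam theorem to the induced odd map $U\to G/\mathbb R\vartheta$. It gives $v\ne0$ and $c\in\mathbb R$ with $\mathbf P(v)=c\vartheta$. Replacing $v$ by $-v$ if necessary, we have $c\le0$, contrary to (4.1). □

Finite-dimensional translation-invariant spaces of continuous functions consist of exponential polynomials [2]. Versions for translations generating a dense subgroup are given in [1]. In the next lemma the set of translations is arbitrary, and homogeneity takes the place of density.

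**Lemma 4.2.** *Let $A$ be nonempty and bounded, with $\operatorname{rk}(A,\mathbb R^\ell)<\infty$ and $\operatorname{rk}(A,A)\le r$. Then $A$ has upper box dimension at most $m(r,n)$.*

*Proof.* Each $H_i$ is a homogeneous tempered distribution, so the support $\Sigma_i$ of its Fourier transform $\widehat H_i$ is invariant under positive dilations. Put $V=(\bigcup_i\Sigma_i)^\perp$ and $N=\operatorname{rk}(A,\mathbb R^\ell)+2$.

For fixed $i$ and any $a_1,\dots,a_N\in A$, there is a nontrivial relation $\sum_jc_jH_i(\cdot-a_j)=0$. Taking Fourier transforms, we obtain

$$\sum_jc_j\exp\big(-\sqrt{-1}\,t\langle a_j,\xi\rangle\big)=0\qquad(\xi\in\Sigma_i,\ t>0).$$

Exponentials with distinct frequencies are linearly independent on $(0,\infty)$. Hence $\langle\cdot,\xi\rangle$ takes fewer than $N$ values on $A$. Choosing a basis of $V^\perp$ in $\bigcup_i\Sigma_i$, we see that $A$ lies in finitely many cosets of $V$. We treat each coset separately and translate it, so we may assume $A\subset V$.

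We claim that each $H_i$ is a polynomial on $V$. The distribution $\widehat H_i$ has some finite order $N'$. It is annihilated by any smooth function whose derivatives of order at most $N'$ vanish on its support [10, Theorem 2.3.3]. This applies to a product of $N'+1$ linear forms $\langle v,\cdot\rangle$ with $v\in V$. So all distributional derivatives of $H_i$ of order $N'+1$ along $V$ vanish. The mollifications of $H_i$ thus restrict to polynomials of degree at most $N'$ on $V$. They converge locally uniformly to $H_i$, which proves the claim.

Let $\widetilde A\subset V$ be the real Zariski closure of $A$. A minor of order $r+1$ is a polynomial in the points of $V$ labelling its rows and columns. It vanishes when all these points lie in $A$. Passing to the Zariski closure in one variable at a time gives $\operatorname{rk}(\widetilde A,\widetilde A)\le r$.

Let $m=\dim\widetilde A$. A real algebraic set of dimension $m$ contains a smooth $m$-dimensional submanifold [3], and its bounded subsets have upper box dimension at most $m$ [19, Chapter 5]. We may assume $m\ge1$. Let $U\subset V$ be the tangent space of such a submanifold at a point $z$.

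Every point of $U$ is a limit of points of $\nu(\widetilde A-z)$ as $\nu\to\infty$. Invariance of the rank and continuity of minors yield $\operatorname{rk}(U,U)\le r$. By Lemma 4.1, $mn^*+1\le r$. □

We next pass from exact translates to approximate ones, by a blow-up argument in the spirit of Federer's dimension reduction [6]. Fix $r$, $p$ and $e\in\mathbb R^r$. For $\eta>0$ and $0<\sigma\le1$, call a bounded set $F\subset\mathbb R^\ell$ an *$(\eta,\sigma)$-set* if there are maps $\varphi:\mathbb R^\ell\to\mathbb R^r$, $\chi:\mathbb R^\ell\to\mathbb R^p$ and vectors $\lambda_w^i\in\mathbb R^r$, $\mu_w^i\in\mathbb R^p$ ($w\in F$, $1\le i\le q$) such that

$$\langle\lambda_w^i,e\rangle=\theta_i,\qquad\langle\mu_w^i,\chi(w')\rangle=0\qquad(w,w'\in F),\tag{4.3}$$

and the functions $\Lambda_w^i=\langle\lambda_w^i,\varphi\rangle+\langle\mu_w^i,\chi\rangle$ satisfy

$$|\Lambda_w^i(w+h)-\Lambda_w^i(w)-H_i(h)|\le\eta|h|^{k_i}\qquad(w\in F,\ |h|\le\sigma).\tag{4.4}$$

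**Lemma 4.3.** *For every $s>m(r,n)$ there is $\eta>0$, independent of $\sigma$, such that every $(\eta,\sigma)$-set has upper box dimension at most $s$.*

*Proof.* We first find $\eta\in(0,1/2]$ with the following property.

$(*)$ If $F$ is an $(\eta,\sigma)$-set and $0<t\le\eta\sigma$, then each set $F\cap B(z;t)$ can be covered, for some $\varepsilon\in[\eta,1/2]$, by at most $\varepsilon^{-s}$ open balls of radius $\varepsilon t$.

Suppose that $(*)$ fails for every $\eta=1/\nu$, $\nu\ge2$, with witnesses $F_\nu,\sigma_\nu,z_\nu,t_\nu$. The sets

$$A_\nu=t_\nu^{-1}\big((F_\nu\cap B(z_\nu;t_\nu))-z_\nu\big)$$

are nonempty. Along a subsequence, their closures converge in the Hausdorff metric to a compact set $A$.

Consider a finite submatrix of the matrix defining $\operatorname{rk}(A,\mathbb R^\ell)$. Using the data of $F_\nu$ and writing $\Phi=(\varphi,\chi)$, we assign vectors in $\mathbb R^{r+p}$ to its rows and columns.

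- For row $(i,a)$, choose $a_\nu\in A_\nu$ tending to $a$, put $w=z_\nu+t_\nu a_\nu$, and take $t_\nu^{-k_i}(\lambda_w^i,\mu_w^i)$.
- For column $(b,b')$, choose $b_\nu\to b$ and $b'_\nu\to b'$, and take $\Phi(z_\nu+t_\nu b_\nu)-\Phi(z_\nu+t_\nu b'_\nu)$.
- For the extra column, take $t_\nu^\kappa(e,0)$.

Since $t_\nu\le\sigma_\nu/\nu$, inequality (4.4) applies for large $\nu$. The scalar products of the row vector with the two kinds of column vectors are

$$H_i(b_\nu-a_\nu)-H_i(b'_\nu-a_\nu)+O(1/\nu)\qquad\text{and}\qquad t_\nu^{\kappa-k_i}\theta_i.$$

As $t_\nu\to0$, they converge to the entries of the submatrix. Hence $\operatorname{rk}(A,\mathbb R^\ell)\le r+p$.

If all column labels $b,b'$ lie in $A$, we can choose $b_\nu,b'_\nu\in A_\nu$. By (4.3), the last $p$ coordinates then contribute nothing to the scalar products. Hence $\operatorname{rk}(A,A)\le r$.

By Lemma 4.2, for some $\varepsilon\le1/2$ the set $A$ is covered by at most $\varepsilon^{-s}$ open balls of radius $\varepsilon$. For large $\nu$ these balls cover $A_\nu$, and $\varepsilon\ge1/\nu$. This contradiction proves $(*)$.

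Now fix a small $\delta>0$. We claim that, for $\eta\delta\le t\le\eta\sigma$, each set $F\cap B(z;t)$ is covered by at most $(t/(\eta\delta))^s$ balls of radius $\delta$. For $t\le\delta$ one ball suffices. For $t>\delta$, apply $(*)$. Since $\eta\delta\le\varepsilon t\le t/2$, induction on $\lceil\log_2(t/\delta)\rceil$ gives a cover by at most

$$\varepsilon^{-s}\Big(\frac{\varepsilon t}{\eta\delta}\Big)^s=\Big(\frac t{\eta\delta}\Big)^s$$

balls. As $F$ is bounded, it is covered by $O(\delta^{-s})$ balls of radius $\delta$. □

## 5. Higher-order conditions with multipliers

Let $Y=\mathbb R^r$ and $Z=\mathbb R^p$, and put

$$E_n=\{x\in M_0:T(x)\text{ is convex and }(L_n)\text{ holds at }x\}.$$

The cone $T(x)$ is convex, for example, if $C$ is convex and $g$ is differentiable at $x$.

**Theorem 5.1.** *Let $\operatorname{int}Q\ne\emptyset$ and $n\ge1$.*

(i) *If $S$ is polyhedral, then $\dim_PE_n\le\min\{d,m(r,n)\}$ for all $f$, $g$ and $C$.*

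(ii) *For an arbitrary closed convex cone $S$, we have $\dim_PE_n\le\min\{d,m(r+p,n)\}$.*

(iii) *Let $Q$ also be pointed, and put $m=\min\{d,m(r,n)\}$. There is a locally Lipschitz $f$ such that, for $C=X$ and $g=0$, the set $E_n$ contains a ball of an $m$-dimensional subspace. If $m<d$, no point of this ball is a strict local Pareto minimum of order less than $n$.*

*Proof.* (i) Fix $s>m(r,n)$ and $e\in\operatorname{int}Q$. We shall divide $E_n$ into countably many bounded pieces of upper box dimension at most $s$. We discard the isolated points of $M$, which form a countable set.

*Step 1: secant directions.* Since $T(x)$ is convex, $W_x=T(x)\cap(-T(x))$ is a linear subspace. We claim that, for any $\beta\in(0,1)$, the set $E_n$ is a countable union of bounded pieces on each of which

$$\operatorname{dist}(x'-x,W_x)\le\beta|x'-x|\quad\text{for all }x,x'.\tag{5.1}$$

For each $x$, compactness gives a finite union $O$ of rational open balls which contains the unit vectors of $T(x)$, and such that every unit vector of $O\cap(-O)$ is within $\beta$ of $W_x$. Choose a rational $\delta>0$ such that (2.2) holds for $|y-x|<\delta$. Group the points according to $(O,\delta)$, and divide each group into countably many pieces of diameter less than $\delta$. For distinct $x,x'$ in one piece, $(x'-x)/|x'-x|\in O\cap(-O)$. This proves (5.1).

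In particular, only countably many points have $W_x=\{0\}$. We discard them as well.

*Step 2: discrete data.* At each remaining $x$, choose multipliers $(\lambda_x^i,\mu_x^i)$, $1\le i\le q$, with orders $k_i\ge n$ and Lagrange functions $L_x^i$ satisfying (2.3).

If $\lambda_x^i=0$, then $L_x^i\le L_x^i(x)$ on $M$, so $D^{k_i}L_x^i(x;\cdot)\le0$ on $K_M(x)\setminus\{0\}$. This set is nonempty, because $x$ is not isolated in $M$. Hence some $\lambda_x^i$ is nonzero. Nonzero elements of $Q^*$ are positive at $e$, so after rescaling the multipliers we have

$$\theta_i:=\langle\lambda_x^i,e\rangle\in\{0,1\},\qquad\theta\ne0.$$

Let finitely many vectors $\zeta_j$ generate $S^*$, and put $I(x)=\{j:\langle\zeta_j,g(x)\rangle=0\}$. By complementarity, each $\mu_x^i$ is a nonnegative combination of the $\zeta_j$ with $j\in I(x)$. We pass to a piece $E$ on which $q$, the $k_i$, $\theta$, $I(x)$ and $\ell=\dim W_x$ are constant. Then

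$$\langle\mu_x^i,g(x')\rangle=0\qquad(x,x'\in E).\tag{5.2}$$

*Step 3: a common expansion.* Choose linear isometries $J_x:\mathbb R^\ell\to W_x$, and set

$$H_{x,i}(h)=D^{k_i}L_x^i(x;J_xh)\quad(h\ne0),\qquad H_{x,i}(0)=0.$$

Each tuple $H_x$ satisfies the assumptions of Section 4, so Lemma 4.3 provides a number $\eta_x>0$. Regard the tuples as points of the separable space of continuous $\mathbb R^q$-valued maps on the unit sphere, with the maximum norm. By the Lindelöf property, countably many of the balls $B(H_x;\eta_x/2)$ cover all the tuples. After subdividing $E$, we may therefore assume that one tuple $H$, with its number $\eta$, satisfies

$$|H_{x,i}(h)-H_i(h)|\le\tfrac\eta2|h|^{k_i}\qquad(x\in E,\ h\in\mathbb R^\ell).\tag{5.3}$$

For each $x\in E$ there is a rational $\sigma\in(0,1)$ such that, for all $i$,

$$|L_x^i(x+h')-L_x^i(x)-H_{x,i}(h)|\le\tfrac\eta2|h|^{k_i}\tag{5.4}$$

whenever $h\in\mathbb R^\ell$, $h'\in X$, $|h|\le\sigma$ and $|h'-J_xh|\le\sigma|h|$. Otherwise, for some $i$, we could find violating pairs with $h_\nu\to0$, $h_\nu/|h_\nu|\to v$ and $h'_\nu/|h_\nu|\to J_xv$, contradicting (2.1).

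Subdividing again, we may assume that $\sigma$ is the same for all $x\in E$, and that $\|J_x-J\|\le\sigma/8$ for one linear isometry $J:\mathbb R^\ell\to X$. By Step 1, we may also assume that $E$ is bounded and satisfies (5.1) with $\beta=\sigma/8$.

*Step 4: reduction to Lemma 4.3.* For $x,x'\in E$, the component of $x'-x$ orthogonal to $J\mathbb R^\ell$ has length at most $\sigma|x'-x|/4$. Its component in $J\mathbb R^\ell$ thus has length at least $|x'-x|/2$. So $E$ is the graph of a $(\sigma/2)$-Lipschitz map over a bounded set $F\subset\mathbb R^\ell$.

By Kirszbraun's theorem [5, 2.10.43], this map extends to $\psi:\mathbb R^\ell\to(J\mathbb R^\ell)^\perp$ with the same Lipschitz constant. Put $\Psi=J+\psi$, so that $E=\Psi(F)$. For $w\in F$ and $x=\Psi(w)$,

$$|\Psi(w+h)-\Psi(w)-J_xh|\le\Big(\frac\sigma8+\frac\sigma2\Big)|h|\le\sigma|h|.$$

By (5.2)–(5.4), $F$ is an $(\eta,\sigma)$-set for $\varphi=f\circ\Psi$, $\chi=g\circ\Psi$ and the chosen multipliers. Lemma 4.3 shows that $F$, and hence its Lipschitz image $E$, has upper box dimension at most $s$. Letting $s\downarrow m(r,n)$ proves (i).

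(ii) Polyhedrality was used only to obtain (5.2). Repeat the proof without the sets $I(x)$, applying Lemma 4.3 with $r+p$ in place of $r$. Take $\varphi=(f,g)\circ\Psi$ and $\chi=0$, replace $e$ by $(e,0)$, and use the pairs $(\lambda_x^i,\mu_x^i)$ as the vectors $\lambda_w^i$.

(iii) Since $Q$ is pointed, there is a nonzero $\lambda_0\in\operatorname{int}Q^*$. Complete it to a basis of $\mathbb R^r$. As $mn^*\le r-1$, we can label $mn^*$ of the other basis vectors as $\lambda_{ij}$, with $1\le i\le m$ and $1\le j\le n^*$. For $(y,z)\in\mathbb R^m\times\mathbb R^{d-m}$, define $f$ by

$$\langle\lambda_0,f(y,z)\rangle=|z|^n+(n-n^*)\sum_{i=1}^my_i^n,\qquad\langle\lambda_{ij},f(y,z)\rangle=y_i^j,$$

with zero scalar product against the remaining basis vectors. For $a\in\mathbb R^m$ put

$$\omega_i(a)=\sum_{j=1}^{n^*}\binom nj(-a_i)^{n-j}\lambda_{ij}.$$

If $n$ is even, then $\lambda_0+\sum_i\omega_i(a)\in Q^*$ for all small $a$. Up to a constant, its Lagrange function is

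$$|z|^n+\sum_i(y_i-a_i)^n.$$

If $n$ is odd, then $\lambda_0$ and $\lambda_0\pm\varepsilon\omega_i(a)$ lie in $Q^*$ for small $\varepsilon>0$. Up to constants, their Lagrange functions are

$$|z|^n\qquad\text{and}\qquad|z|^n\pm\varepsilon(y_i-a_i)^n.$$

In both cases we have multipliers of order $n$ at $(a,0)$, and in each nonzero direction one of the derivatives is positive. Hence $(a,0)\in E_n$ for all small $a$. Finally, $f(a,z)-f(a,0)=O(|z|^n)$, which excludes strict minimality of lower order when $m<d$. □

**Remark 5.2.** Convexity of $T(x)$ was used only to make $T(x)\cap(-T(x))$ a linear subspace. We do not know whether this assumption can be removed from Theorem 5.1. Theorem 3.1 does not need it.

The first example shows that (i) fails for general $S$, even with analytic data.

**Example 5.3.** Let $X=C=\mathbb R$, $Q=\mathbb R^2_+$, $S=\{z\in\mathbb R^3:z_1\ge(z_2^2+z_3^2)^{1/2}\}$, and

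$$f(y)=\big((y-1)^2,(y+1)^2\big),\qquad g(y)=-(1,\cos y,\sin y).$$

Then $M=\mathbb R$ and $T(a)=\mathbb R$ for all $a$. For $|a|\le1$, take $\lambda=\frac12(1+a,1-a)$ and $\mu=2(1,-\cos a,-\sin a)$. We have $\mu\in S^*$, $\langle\mu,g(a)\rangle=0$, and

$$L(a+h)-L(a)=h^2-2+2\cos h=\frac{h^4}{12}+O(h^6).$$

Thus $[-1,1]\subset E_4$, although $m(2,4)=0$. The bound in (ii) equals $1$ and is attained.

The second example shows that the existence of the Ginchev derivatives cannot be replaced by two-sided bounds on the lower and upper ones.

**Example 5.4.** Let $n\ge3$, $X=C=\mathbb R$, $g=0$ and $Q=\mathbb R^2_+$, and let $K\subset[0,1]$ be the middle-third Cantor set. Define $\varphi$ and $f$ by

$$\varphi(0)=\varphi'(0)=0,\qquad\varphi''(y)=\operatorname{dist}(y,K)^{n-2},\qquad f(y)=(\varphi(y),\varphi(y)-y).$$

For $a\in K$, take $\lambda=(1-\varphi'(a),\varphi'(a))\in\mathbb R^2_+$. Taylor's formula gives

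$$L(a\pm h)-L(a)=\int_0^h(h-t)\operatorname{dist}(a\pm t,K)^{n-2}\,dt\qquad(h>0).$$

The integral is at most $h^n$. Every interval contains a subinterval disjoint from $K$ whose length is at least a fixed proportion of its own. Applying this to the interval between $a$ and $a\pm h/2$ shows that the integral is at least $ch^n$, with $c>0$.

Hence, for $v\ne0$, the lower and upper Ginchev derivatives of $L$ at $a$ of orders $1,\dots,n-1$ vanish, and

$$0<L_-^{(n)}(a;v)\le L_+^{(n)}(a;v)<\infty.$$

This holds at every point of $K$, which has dimension $\log2/\log3$ [4]. By Theorem 5.1, the set $E_n$ of the same problem has packing dimension zero.
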